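# Inference of Hopfield patterns in the ferromagnetic phase: the entropy of unvisited memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recording of a neural network may show only a few of the memories that the network stores. We ask how much it reveals about the others. We consider the Hopfield model with $N$ spins and $p$ independent uniform binary patterns, at a fixed inverse temperature $\beta>1$ with spontaneous magnetization $m$. The data are $L=O(N)$ independent configurations.

For $p\to\infty$ and $p=o(N)$, we find the limit of the mean posterior entropy per pattern entry on both sides of a threshold $L_*=\exp(\kappa\sqrt{p\log p})$, with $\kappa$ explicit. For fixed $a>0$, the limit is zero if $L\ge L_*^{1+a}$. If $L\le L_*^{1-a}$, it is given by the formula for one pattern in the *paramagnetic* phase, at inverse temperature $\beta(1-m^2)$. Hence, once $p\log p$ exceeds an explicit multiple of $\log^2N$, learning a positive fraction of the stored information takes an extensive number of equilibrium measurements.

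We also solve the case of two patterns when all measurements are magnetized along the first. The limit then depends on the microscopic overlap of the two patterns, and its mean is strictly smaller than the replica prediction in Sessak's thesis.

## 1 Introduction

### 1.1 The model and the inference entropy

The Hopfield model works as a memory in its ferromagnetic phase, where a typical configuration is a noisy copy of one stored pattern [3]. This suggests that the inverse problem is easy there: one sorts the measurements into groups and averages each group. That procedure finds only the patterns that were visited. The others affect the data through small fluctuations, and our goal is to measure the information that these carry.

Let $\Xi$ be an $N\times p$ matrix of independent uniform signs. Its columns $\xi^\mu$ are the patterns, and its rows are denoted $\xi_i$. The Boltzmann distribution on $\{\pm1\}^N$ is

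$$P_\Xi(\sigma)\propto\exp\Big[\frac{\beta}{2N}\sum_{\mu=1}^p(\xi^\mu\cdot\sigma)^2\Big].$$

Given measurements $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^L)$, the mean entropy of the Bayes posterior is the conditional entropy $S_L=H(\Xi\mid\boldsymbol\sigma)$.

Throughout, $\beta>1$ is fixed and $m$ is the positive solution of $m=\tanh\beta m$. We set

$$\beta'=\beta(1-m^2)\in(0,1),\qquad \lambda=\frac{\beta'}{1-\beta'},\qquad \kappa=\frac{\beta m^2}{1-\beta'} .$$

The letter $g$ denotes a standard Gaussian variable or vector. The constants $C,c>0$ depend only on $\beta$ and on an upper bound for $L/N$.

### 1.2 Earlier results

The entropy $S_L$ was studied in Chapter 7 of Sessak's thesis [1]; see also [2]. For one ferromagnetic pattern, the entropy per spin decays exponentially in $L$. For one paramagnetic pattern, a replica calculation shows that $L$ must be proportional to $N$. The entropy then decreases linearly up to a critical value of $L/N$, before any overlap with the pattern appears. This is called retarded learning.

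Section 7.4 of [1] treats two patterns, with all measurements magnetized along the first. It concludes that the second pattern follows the paramagnetic formula with $\beta$ replaced by $\beta'$. Single-pattern teachers were studied further in [4], and inference from one basin of a sparse network was tested numerically in [5].

For the direct problem, the retrieval states are well understood [6, 7, 10]. Their weights are random, and they become very unequal as $p$ grows [8, 9, 10]. Section 2 contains versions of these known facts, with proofs of the estimates that we need.

For Gaussian observations, the rank-one replica formula is a theorem [11, 12]. In the symmetric matrix model, its validity at sublinear rank was conjectured in [15] and proved for slowly growing rank in [16].

### 1.3 Main results

Let $\psi(t)=\mathbb E\log\cosh(t+\sqrt t\,g)-t/2$. For $\alpha,\eta\ge0$, define

$$F(\alpha,\eta)=\max_{0\le x<1}\Big\{\psi\big(\alpha\lambda(\eta+x)\big)+\frac\alpha2\big(x+\log(1-x)\big)\Big\},\tag{1}$$

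$$\mathsf s(\alpha,\eta)=\log2-\frac\alpha2\big[\lambda(1+\eta)-\log(1+\lambda)\big]+F(\alpha,\eta).\tag{2}$$

The substitution $x=\lambda q/(1+\lambda q)$ identifies $\mathsf s(\alpha,0)$ with the paramagnetic formula of [1, §7.1.2] at inverse temperature $\beta'$, with its two overlaps $t$ and $q$ equal.

**Theorem 1 (equilibrium measurements).** *Let $p\to\infty$, $p=o(N)$ and $1\le L=O(N)$. Let the measurements be independent samples of $P_\Xi$, and put*

$$L_*=\exp\big(\kappa\sqrt{p\log p}\,\big).$$

*(a) If $\liminf\log L/\log L_*>1$, then $S_L/(Np)\to0$.*

*(b) If $\limsup\log L/\log L_*<1$ and $L/N\to\alpha\in[0,\infty)$, then $S_L/(Np)\to\mathsf s(\alpha,0)$.*

Since $\mathsf s(0,0)=\log2$, part (b) shows that $o(N)$ measurements below the threshold reveal a vanishing fraction of the stored information.

**Theorem 2 (measurements confined to one memory).** *Let $L/N\to\alpha\in(0,\infty)$. Let the measurements be independent samples of $P_\Xi(\,\cdot\mid\xi^1\cdot\sigma\ge mN/2)$.*

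*(a) If $p\to\infty$ and $p=o(N)$, then $S_L/(Np)\to\mathsf s(\alpha,0)$.*

*(b) Let $p=2$. If the patterns are conditioned on $\xi^1\cdot\xi^2=u_N\sqrt N$, for attainable values $u_N\to u\in\mathbb R$, then*

$$\frac1NH(\xi^2\mid\xi^1,\boldsymbol\sigma)\to\mathsf s(\alpha,\kappa u^2).$$

*Without this conditioning, the limit is $\mathbb E\,\mathsf s(\alpha,\kappa g^2)$, which is strictly smaller than $\mathsf s(\alpha,0)$.*

The prediction of [1, §7.4] therefore fails for two independent patterns, at every $\alpha>0$. It holds for two orthogonal patterns, and for a diverging, subextensive number of independent ones.

Theorem 1 also gives the optimal learning curve. Let $R_L$ be the minimum of $\mathbb E\,\mathrm{KL}(P_\Xi\|\widehat P)$ over all estimators $\widehat P$ built from $L$ equilibrium measurements.

**Corollary 3.** *Suppose that $p=o(N)$ and $\liminf\kappa\sqrt{p\log p}/\log N>1$. Let $L/N\to\alpha\in(0,\infty)$, where $\alpha$ is a point of differentiability of the convex function $\mathsf s(\cdot,0)$. Then $R_L/p\to-\partial_\alpha\mathsf s(\alpha,0)$. With*

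$$\alpha_c=\Big(\frac1{\beta(1-m^2)}-1\Big)^2,$$

*this limit equals $\frac12[\lambda-\log(1+\lambda)]$ for $\alpha<\alpha_c$ and is strictly smaller for $\alpha>\alpha_c$.*

For example, $\beta=2$ gives $\kappa\approx2.2$ and $\alpha_c\approx25$.

We describe the retrieval states in Section 2 and replace the measurements by Gaussian observations in Section 3. Section 4 solves the Gaussian problem, and Section 5 proves the results above. The longer estimates are in the appendices.

## 2 The retrieval states

In this section we describe the fluctuations inside a state, and then the weights of the states.

### 2.1 Evaluation of log Z

Consider the joint law of $(\sigma,z)\in\{\pm1\}^N\times\mathbb R^p$ proportional to $\exp(-\beta N|z|^2/2+\beta\,\sigma\cdot\Xi z)$. Its $\sigma$-marginal is $P_\Xi$. Given $\sigma$, the vector $z$ is Gaussian with mean $\Xi^{\mathsf T}\sigma/N$ and covariance $I/(\beta N)$. Given $z$, the spins are independent with means $\tanh(\beta\,\xi_i\cdot z)$. The density of $z$ is proportional to $e^{-\beta N\Phi(z)}$, where

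$$\Phi(z)=\frac{|z|^2}2-\frac1{\beta N}\sum_i\log\cosh(\beta\,\xi_i\cdot z).$$

We use three small parameters and one function:

$$\delta=\max\big(\sqrt{p/N},N^{-1/4}\big),\qquad r=\delta^{1/2},\qquad\varepsilon=\delta^{1/4},\qquad\omega(t)=\min(t^2,|t|^3).$$

A *state* is a pair $s=(\mu,\pm)$. Its center is $z_s=\pm me_\mu$, and $B_s$ is the ball of radius $r$ around $z_s$. The value $f_0=\Phi(z_s)$ is the same for all states. Put

$$Z_\mu=\Big(\frac{\beta N}{2\pi}\Big)^{p/2}\int_{B_s}e^{-\beta N(\Phi(z)-f_0)}\,dz,\tag{3}$$

which does not depend on the sign. Let $\pi_s$ be the law of $x=\sqrt{\beta N}(z-z_s)$ given $z\in B_s$.

The *crosstalk vector* $u^\mu\in\mathbb R^p$ has entries $u^\mu_\nu=\xi^\mu\cdot\xi^\nu/\sqrt N$ for $\nu\ne\mu$, and $u^\mu_\mu=0$. Its entries are independent and sub-Gaussian, so $\mathbb Ee^{|u^\mu|^2/4}\le2^{p/2}$. Therefore

$$\mathbb E\max_\mu|u^\mu|^2=O(p).\tag{4}$$

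**Lemma 4.** *Let $2\le p=o(N)$. There is a set $\mathcal G$ of pattern matrices, of probability $1-O(1/N)$, on which the following hold for large $N$ and every state $s=(\mu,\pm)$.*

*(i) We have $\|\Xi\|^2\le2N$ and $|u^\mu|^2\le CN\delta^2$. Also $\sum_i\omega(\xi_i\cdot y)\le C\varepsilon N|y|^2$ whenever $|y|\le r$.*

*(ii) The expression (3), with $B_s$ replaced by the complement of all the balls, is at most $e^{-cN\delta}$.*

*(iii) $\log Z_\mu=-\frac p2\log(1-\beta')+\frac\kappa2|u^\mu|^2+O\big(\varepsilon(p+|u^\mu|^2)\big)$.*

*(iv) A vector $x$ with law $\pi_s$ can be coupled to a standard Gaussian vector $g$ so that*

$$\mathbb E\,\big|\sqrt{1-\beta'}\,x-(g\pm\sqrt\kappa\,u^\mu)\big|^2\le C\varepsilon(p+|u^\mu|^2).$$

The proof is in Appendix A. Note that (iii) implies $Z_\mu\ge1$ for large $N$.

### 2.2 Weights of the states

Let $\Pi_\mu=Z_\mu/\sum_\nu Z_\nu$. These weights are exchangeable. The next lemma, proved in Appendix B, shows that a typical one is much smaller than $1/p$.

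**Lemma 5.** *(i) If $p\to\infty$ and $p\le\log^3N$, then $\log\Pi_1/\log L_*\to-1$ in probability.*

*(ii) If $\log^3N\le p=o(N)$, then $\mathbb P(\Pi_1\ge N^{-2})\to0$.*

## 3 Reduction to Gaussian observations

In this section we replace first the spins, and then their fields, by Gaussian variables. We start with two estimates, both proved in Appendix C. The first is a form of channel universality, an idea used for low-rank estimation in [13]. The second is a continuity bound of the kind studied in [14].

**Lemma 6.** *Let $v=1-m^2$ and $h=\pm\beta m$, and let $\theta$ be a square-integrable random variable. Let $O$ be either a spin with conditional mean $\tanh(h+\theta)$, or the variable $\sqrt v\,\theta+g$. In both cases*

$$\big|I(\theta;O)-\tfrac v2\operatorname{Var}\theta\big|\le C\,\mathbb E\,\omega(\theta).$$

**Lemma 7.** *Let $A,A'$ be square-integrable random vectors, independent of a standard Gaussian vector $W$. Write $\|A\|_2^2=\mathbb E|A|^2$. Then*

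$$|I(A;A+W)-I(A';A'+W)|\le2\big(\|A\|_2+\|A'\|_2\big)\|A-A'\|_2 .$$

*The same bound holds for the difference of $\mathrm{KL}(A+W\|W)$ and $\mathrm{KL}(A'+W\|W)$.*

We treat both sampling schemes together through *labelled samples*. Let $s_l=(\mu_l,\pm)$, for $l\le L$, be random states, which may depend on $\Xi$. Given $\Xi$ and these labels, draw the $x_l$ independently from $\pi_{s_l}$ if $\Xi\in\mathcal G$, and set $x_l=0$ otherwise. Then draw $\sigma^l$ from its conditional law given $z=z_{s_l}+x_l/\sqrt{\beta N}$.

Let $k$ be the number of distinct indices $\mu_l$. Let $\mathcal V$ consist of the labels and the $k$ visited patterns. Finally, let $Y$ be the $L\times N$ matrix with rows

$$y_l=\sqrt{\lambda/N}\;\Xi\,(g_l+b_l)+w_l,\qquad b_l=\pm\sqrt\kappa\,u^{\mu_l}\mathbf 1_{\mathcal G}.\tag{5}$$

Here the sign is that of $s_l$, and the standard Gaussian vectors $g_l,w_l$ are independent of each other and of $(\Xi,\mathcal V)$. We write $Y^0$ for the same matrix with all $b_l=0$.

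**Proposition 8.** *Let $2\le p=o(N)$ and $L=O(N)$. Let $\Xi$ have any law that satisfies (4) and $\mathbb P(\mathcal G)\to1$. For labelled samples,*

$$H(\Xi\mid\boldsymbol\sigma,\mathcal V)=H(\Xi\mid Y,\mathcal V)+o(Np).\tag{6}$$

*If moreover $p\to\infty$ and $\mathbb Ek=o(p)$, then*

$$H(\Xi\mid\boldsymbol\sigma)=H(\Xi\mid Y^0)+o(Np).\tag{7}$$

*Proof.* The spin $\sigma^l_i$ has conditional mean $\tanh(h_{li}+\theta_{li})$. Here $h_{li}=\pm\beta m$ is determined by $\mathcal V$, and $\theta_{li}=\sqrt{\beta/N}\,\xi_i\cdot x_l$. Given $\mathcal V$, the data depend on $\Xi$ only through $\Theta=(\theta_{li})$, so

$$I(\Xi;\boldsymbol\sigma\mid\mathcal V)=I(\Theta;\boldsymbol\sigma\mid\mathcal V)-I(\Theta;\boldsymbol\sigma\mid\Xi,\mathcal V).\tag{8}$$

The next two steps apply to each term on the right.

*Replacing the spins.* Replace the observations $\sigma_i^l$ by $\sqrt v\,\theta_{li}+w_{li}$, one at a time. By the chain rule, one replacement changes only the information that this observation gives about $\theta_{li}$, conditionally on all the other observations. Apply Lemma 6 to the conditional law of $\theta_{li}$ and average. The change is at most $C\,\mathbb E\omega(\theta_{li})$. By Lemma 4(i), Lemma 4(iv) and (4), the total change is at most

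$$C\varepsilon\sum_l\mathbb E|x_l|^2=o(Np).$$

*Replacing the fields.* The signal now has rows $\sqrt{\lambda/N}\,\Xi\sqrt{1-\beta'}\,x_l$. Couple it to the signal in (5) by Lemma 4(iv), independently for each $l$ given $\Xi$ and the labels. Both signals have mean squared norm $O(Np)$. Their mean squared distance is at most

$$O(\varepsilon Lp)+\lambda Lp\,\mathbb P(\mathcal G^c)=o(Np).$$

Lemma 7, applied conditionally and followed by Cauchy–Schwarz, bounds the change by $o(Np)$. Identity (8) also holds for $Y$ and its signal. This proves (6).

*Removing the crosstalk.* Consider the $L\times p$ matrix with rows $b_l$. Its columns lie in the span of the $k$ signed indicator vectors $(\pm\mathbf 1_{\mu_l=\mu})_{l\le L}$, which is determined by $\mathcal V$. Rotate $\mathbb R^L$ so that this span becomes the first $k$ coordinates. The last $L-k$ rows of $Y$ and $Y^0$ then coincide.

In either model, let $E$ be the mean squared norm of the signal in the first $k$ rows, given $\mathcal V$. We have $\mathbb EE=O(Np)$. Since a Gaussian maximizes entropy at a given second moment, these rows add information at most

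$$\mathbb E\,\frac{kN}2\log\Big(1+\frac E{kN}\Big)\le\frac{N\,\mathbb Ek}2\log\Big(1+\frac{O(p)}{\mathbb Ek}\Big)=o(Np).$$

The inequality follows from joint concavity in $(k,E)$. Thus $Y$ can be replaced by $Y^0$ in (6). Finally,

$$H(\mathcal V)\le L\log(2p)+N\,\mathbb Ek\,\log2=o(Np),$$

so $\mathcal V$ can be dropped on both sides. ∎

## 4 Evaluation of the entropy for Gaussian observations

### 4.1 A single pattern

Let $\nu$ be a law of mean zero and variance one. Let $U\in\mathbb R^N$ have independent entries of law $\nu$, and let $V\in\mathbb R^L$ have independent $\mathcal N(b,1)$ entries. Put $Y=\sqrt{\lambda/N}\,VU^{\mathsf T}+W$, where $W$ has independent standard Gaussian entries. For $X$ of law $\nu$, define

$$\psi_\nu(t)=\tfrac t2\,\mathbb EX^2-I(X;\sqrt tX+g).$$

The rank-one replica formula [11, Theorem 1] (see also [12]) states that, when $L/N\to\alpha\in(0,\infty)$,

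$$\frac1N\mathrm{KL}(Y\|W)\to\sup_{q\ge0}\inf_{q'\ge0}\Big\{\psi_\nu(\alpha\lambda q)+\alpha\,\psi_{\mathcal N(b,1)}(\lambda q')-\frac{\alpha\lambda qq'}2\Big\}.$$

Here $\psi_{\mathcal N(b,1)}(t)=\frac t2(1+b^2)-\frac12\log(1+t)$. Taking the infimum and writing $q=b^2+x$, we obtain

$$\frac1N\mathrm{KL}(Y\|W)\to\max_{0\le x<1}\Big\{\psi_\nu\big(\alpha\lambda(b^2+x)\big)+\frac\alpha2\big(x+\log(1-x)\big)\Big\}.\tag{9}$$

For uniform signs, $\psi_\nu=\psi$ and this limit is $F(\alpha,b^2)$. In that case

$$I(U,V;Y)=\tfrac12L\lambda(1+b^2)-\mathrm{KL}(Y\|W),\qquad I(V;Y\mid U)=\tfrac L2\log(1+\lambda).$$

Consequently

$$H(U\mid Y)/N\to\mathsf s(\alpha,b^2).\tag{10}$$

### 4.2 A subextensive number of patterns

With many patterns, a candidate may align with a linear combination of the true ones. The entropy power inequality shows that this brings no gain.

**Proposition 9.** *If $\Xi$ is uniform, $p=o(N)$ and $L/N\to\alpha\in[0,\infty)$, then $H(\Xi\mid Y^0)/(Np)\to\mathsf s(\alpha,0)$.*

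*Proof.* Write $Y^0=\sqrt{\lambda/N}\,G\,\Xi^{\mathsf T}+W$, where $G$ is an $L\times p$ standard Gaussian matrix. If $\alpha=0$, the bound $I(\Xi;Y^0)\le\lambda Lp/2$ suffices. Assume $\alpha>0$.

*Lower bound.* In the chain rule for $H(\Xi\mid Y^0)$, condition the term of index $\mu$ on all the other columns of $\Xi$ and $G$. This lowers the entropy and leaves the problem (10) with $b=0$.

*Upper bound.* For an $L\times N$ matrix $Y$, define

$$\mathcal F(Y)=\log\sum_{\xi\in\{\pm1\}^N}\exp\frac{\beta'|Y\xi|^2}{2N}.$$

We have $\mathbb E|Y^0\xi^\mu|^2\ge NL(1+\lambda)$ and $\beta'(1+\lambda)=\lambda$. The Gibbs inequality gives

$$H(\Xi\mid Y^0)\le\sum_\mu H(\xi^\mu\mid Y^0)\le p\,\big(\mathbb E\mathcal F(Y^0)-\lambda L/2\big).$$

It remains to prove that

$$\mathbb E\mathcal F(Y^0)\le N\log2+\tfrac L2\log(1+\lambda)+NF(\alpha,0)+o(N).\tag{11}$$

For a unit vector $a\in\mathbb R^p$, let $Y^a=\sqrt{\lambda/N}\,(Ga)(\Xi a)^{\mathsf T}+W$.

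*Step 1: the bound (11) holds for $Y^a$, uniformly in $a$.* The function $2^{-N}(1+\lambda)^{-L/2}e^{\mathcal F}$ is the density of the rank-one binary model with respect to the law of $W$. The Gibbs inequality therefore gives

$$\mathbb E\mathcal F(Y^a)\le N\log2+\tfrac L2\log(1+\lambda)+\mathrm{KL}(Y^a\|W).$$

The matrix $Y^a$ is of the form considered in Section 4.1, with $b=0$ and with $\nu=\nu_a$, the law of $\xi_1\cdot a$. These laws have fourth moments at most $3$, so they form a totally bounded family for the quadratic Wasserstein distance. By Lemma 7, the convergence (9) is uniform over this family.

The entropy power inequality [20] gives, for differential entropies,

$$h\Big(\sum_\mu a_\mu(\sqrt t\,\xi_1^\mu+g_\mu)\Big)\ge h(\sqrt t\,\xi_1^1+g).$$

Hence $\psi_{\nu_a}\le\psi$, and the limit in (9) is at most $F(\alpha,0)$.

*Step 2: concentration.* The function $\mathcal F$ is convex. Each exponent in its definition is at most $\mathcal F$, so differentiation shows that $\sqrt{\mathcal F}$ is $1$-Lipschitz for the operator norm.

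Let $\tilde Y^a$ be $Y^a$ with $Ga$ rescaled to length $\sqrt L$. The norm $\|\tilde Y^a-Y^a\|$ is $O(1)$ in $L^2$ for each $a$. With probability tending to one it is $o(\sqrt N)$ for all $a$, because the singular values of $G$ are $\sqrt L\,(1+o(1))$.

By rotation invariance of $W$, the function $M(\Xi)=(\mathbb E_W\mathcal F(\tilde Y^a))^{1/2}$ does not depend on $G$. It has convex sublevel sets and is $C$-Lipschitz for the Frobenius norm. Gaussian concentration in $W$ and Talagrand's convex distance inequality in $\Xi$ [18] give

$$\mathbb P\Big(\mathcal F(\tilde Y^a)^{1/2}\ge\big(\mathbb E\mathcal F(Y^a)\big)^{1/2}+C+t\Big)\le Ce^{-ct^2}.\tag{12}$$

*Step 3: covering the directions.* Fix $\zeta\in(0,1)$ and a $\zeta$-net of the unit sphere with at most $(3/\zeta)^p$ points. With probability tending to one, $G$, $\Xi$ and $W$ have norms at most $C\sqrt N$. For each $\xi$, choose a net point $a$ within $\zeta$ of the direction of $\Xi^{\mathsf T}\xi$. Then

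$$|(Y^0-Y^a)\xi|=\sqrt{\lambda/N}\,\big|G(I-aa^{\mathsf T})\Xi^{\mathsf T}\xi\big|\le C\zeta N,\qquad|Y^0\xi|\le CN.$$

It follows that

$$\mathcal F(Y^0)\le\max_a\mathcal F(Y^a)+p\log(3/\zeta)+C\zeta N,$$

where the maximum is over the net. Apply Step 1, and use (12) with $p\ll t^2\ll N$ and a union bound. The variables $\mathcal F(Y^0)/N\le\log2+\|Y^0\|^2/N$ are uniformly integrable, so the resulting bound holds in expectation. Letting $\zeta\to0$ proves (11). ∎

## 5 Evaluation of the entropy for the Hopfield model

We first check that both sampling schemes are close to labelled samples. Let $\Xi\in\mathcal G$.

For equilibrium measurements, take independent labels, with $(\mu,\pm)$ having probability $\Pi_\mu/2$. By Lemma 4(ii), the total variation error is at most $e^{-cN\delta}$ per measurement.

For confined measurements, take every label equal to $(1,+)$. Suppose that $z$ lies in one of the balls and $|z_1-\xi^1\cdot\sigma/N|<m/4$. Then $\xi^1\cdot\sigma\ge mN/2$ holds exactly when $z\in B_{(1,+)}$. These two events therefore differ by a set of probability at most $e^{-cN\delta}$. By Lemma 4, the second event has probability at least $e^{-CN\delta^2}$. The error is again at most $e^{-cN\delta}$ per measurement, with a smaller $c$.

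If two data sets, generated from the same $\Xi$, can be coupled to agree with probability $1-\tau$, then their posterior entropies differ by at most $(1+\tau Np)\log2$. This follows by conditioning on the event of agreement. Here $\tau\to0$, so we may work with labelled samples.

### 5.1 Many patterns

*Proof of Theorem 1(a).* Since $L=O(N)$, the hypothesis forces $p\le\log^3N$ for large $N$. By Lemma 5(i), the number $n_\mu$ of measurements with index $\mu$ tends to infinity in probability.

Reveal the labels, at a cost of at most $L\log(2p)=o(Np)$. Multiply each measurement with index $\mu$ by the sign of its label. On $\mathcal G$, the resulting vectors are conditionally independent, and their common mean $\bar\sigma$ satisfies $\sum_i|\bar\sigma_i-m\xi_i^\mu|\le CrN$.

Outside a fraction $O(r)$ of the sites, a majority vote thus recovers $\xi^\mu_i$ with error probability at most $e^{-n_\mu m^2/8}$. The mean error probability over all entries tends to zero. Fano's inequality, applied to each entry, gives $S_L=o(Np)$. ∎

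*Proof of Theorems 1(b) and 2(a).* By Propositions 8 and 9, it suffices to show that $\mathbb Ek=o(p)$. For confined measurements, $k=1$. For equilibrium measurements,

$$\mathbb Ek\le p\,\mathbb E\min(1,L\Pi_1).$$

Along a subsequence with $p\le\log^3N$, Lemma 5(i) gives $L\Pi_1\to0$ in probability. Along a subsequence with $p\ge\log^3N$, Lemma 5(ii) gives the same conclusion. ∎

*Proof of Corollary 3.* The optimal estimator is the Bayes predictive law. Hence

$$R_L=H(\sigma^{L+1}\mid\sigma^1,\dots,\sigma^L)-H(\sigma^1\mid\Xi)=S_L-S_{L+1}.$$

This quantity is nonincreasing in $L$, so $S_L$ is convex in $L$. Theorem 1(b) applies for every $\alpha$. Convergence of convex functions implies convergence of their slopes wherever the limit is differentiable.

We have $2\psi'(t)=\mathbb E\tanh(t+\sqrt t\,g)\le t$, so $\psi(t)\le t^2/4$. Also $x+\log(1-x)\le-x^2/2$. Both bounds are exact to leading order at zero. Thus $F(\alpha,0)=0$ for $\alpha\le\lambda^{-2}=\alpha_c$, and $F(\alpha,0)>0$ for larger $\alpha$. By convexity, its slope is positive beyond $\alpha_c$. ∎

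### 5.2 A particular case: two patterns

*Proof of Theorem 2(b).* The conditioning event has probability at least of order $N^{-1/2}$, so $\mathcal G$ still has probability tending to one. We apply (6) with $\mathcal V=\xi^1$. By the coupling bound above, the indicator in (5) can be omitted. The observations become

$$y_l=\sqrt{\lambda/N}\,\big(g_{l1}\,\xi^1+V_l\,\xi^2\big)+w_l,\qquad V_l=g_{l2}+\sqrt\kappa\,u_N .$$

Deleting the term $g_{l1}\xi^1$ does not change the components orthogonal to $\xi^1$. With or without this term, the component along $\xi^1$ is $\sqrt{\lambda/N}\,u_NV_l$ plus independent Gaussian noise of variance at least one. These components add information at most $\lambda u_N^2L/(2N)=O(1)$. We may therefore delete the term.

Given $\xi^1$, the vector $\xi^2$ has entropy $N\log2-O(\log N)$. It can be coupled to a uniform vector by flipping $O(\sqrt N)$ entries on average. By Lemma 7, making this replacement and replacing $u_N$ by $u$ changes $I(\xi^2,V;Y\mid\xi^1)$ by $o(N)$. The quantity $I(V;Y\mid\xi^1,\xi^2)=\frac L2\log(1+\lambda)$ does not change. Equation (10) now gives the limit $\mathsf s(\alpha,\kappa u^2)$.

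For independent patterns, revealing their overlap costs at most $\log(N+1)$, and $u_N$ converges in law to $g$. The conditional entropies per spin are bounded, and they converge along every convergent sequence $u_N$. The unconditional limit is therefore $\mathbb E\,\mathsf s(\alpha,\kappa g^2)$.

Finally, $\psi'<1/2$. For every $x$, the expression maximized in (1), minus $\alpha\lambda\eta/2$, is thus strictly decreasing in $\eta$. The maximum is attained, so $\mathsf s(\alpha,\eta)$ is strictly decreasing in $\eta$. ∎

The correction to [1] comes from the shift $b_l$ in (5). The overlap between the patterns moves each local magnetization by an amount of order $N^{-1/2}$, with a sign set by $\xi_i^2$. An extensive number of measurements resolves shifts of exactly this size.

This also removes the initial linear part of the entropy. For $\eta>0$ we have $F(\alpha,\eta)\ge\psi(\alpha\lambda\eta)>0$, while $F(\alpha,\eta)=O(\alpha^2)$ at zero. So $\mathsf s(\cdot,\eta)$ is not affine on any interval $[0,\alpha_0]$.

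## 6 Conclusion

We have evaluated the inference entropy of the ferromagnetic Hopfield model for a diverging, subextensive number of patterns, on both sides of the threshold $L_*$. Visiting a typical memory takes $L_*^{1+o(1)}$ equilibrium measurements when $p$ is polylogarithmic. Learning it from the fluctuations around another memory takes of order $N$. The second route is the shorter one once $p\log p$ exceeds $\kappa^{-2}\log^2N$ by a fixed factor. The problem then has the entropy and the retarded-learning threshold of a paramagnetic pattern at inverse temperature $\beta(1-m^2)$.

Our results have some limitations. They concern the optimal inference and give no efficient algorithm. They do not cover the window $\log L\sim\log L_*$, or a number of patterns proportional to $N$. Proposition 8 allows any dependence between successive labels, but the measurements must be independent given the patterns and the labels. It would be interesting to remove this assumption and treat a single trajectory of the dynamics.

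## Appendix A. Details of the evaluation of log Z

We prove Lemma 4, following the strategy of [6, 7].

**Matrix bounds.** With probability $1-O(1/N)$,

$$\|\Xi^{\mathsf T}\Xi/N-I\|\le C\delta,\qquad\|\Xi_J\|^2\le C\big(p+|J|\log(eN/|J|)\big)\tag{13}$$

for every nonempty set $J$ of rows. The first bound is [17, Theorem 4.6.1]. For the second, [17, Theorem 4.4.5] gives $\|\Xi_J\|\le C(\sqrt p+\sqrt{|J|}+t)$ with probability $1-2e^{-t^2}$. Take $t^2=3|J|\log(eN/|J|)$ and sum over $J$. The first two claims of (i) follow from (13).

Let $|y|\le1$. The set $J=\{i:(\xi_i\cdot y)^2>|y|\}$ has at most $2N|y|$ elements. Use $\omega(t)\le t^2$ and (13) on $J$, and $\omega(t)\le|y|^{1/2}t^2$ outside $J$. This gives

$$\sum_i\omega(\xi_i\cdot y)\le CN(\delta+|y|^{1/2})|y|^2,$$

which completes (i).

**Expansion near a center.** The remainder of the second-order Taylor expansion of $\log\cosh$ is $O(\omega)$. Hence, for $|y|\le1$,

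$$\Phi(z_s+y)-f_0=\mp\frac{m\,u^\mu\cdot y}{\sqrt N}+\frac{1-\beta'}2|y|^2+O\big((\delta+|y|^{1/2})|y|^2\big).\tag{14}$$

Since $|u^\mu|/\sqrt N\le C\delta\ll r$, there is a constant $\rho>0$ such that $\Phi(z_s+y)-f_0\ge c|y|^2$ for $r\le|y|\le\rho$.

**Away from the centers.** For $|z|\ge4$, we have $\Phi(z)\ge|z|^2/2-\sqrt2|z|\ge|z|^2/8$, while $f_0<0$.

For $|z|\le4$, put $X=\xi_1\cdot z$. The function $t^2/2-\beta^{-1}\log\cosh\beta t$ is at least $f_0+c(|t|-m)^2$. Thus $\mathbb E\Phi(z)\ge f_0+c\,\mathbb E(|X|-m)^2$. By Cauchy–Schwarz and the sub-Gaussian moments of $X$,

$$C\big(\mathbb E(|X|-m)^2\big)^{1/2}\ge\mathbb E(X^2-m^2)^2\ge(|z|^2-m^2)^2+2|z|^2\big(|z|^2-\max_\mu z_\mu^2\big).$$

The last expression is bounded below by a positive constant when $z$ is at distance at least $\rho$ from every center. So $\mathbb E\Phi(z)\ge f_0+c_1$ there, for some $c_1>0$.

Under (13), both $\Phi$ and $\mathbb E\Phi$ are $C$-Lipschitz on $|z|\le4$. Hoeffding's inequality for sub-Gaussian summands, with a net of $e^{O(p)}$ points, gives $\sup_{|z|\le4}|\Phi-\mathbb E\Phi|\le c_1/2$ outside a further event of probability $e^{-cN}$. Let $\mathcal G$ be the event on which this bound and (13) hold.

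Let $d(z)$ be the distance from $z$ to the nearest center. On $\mathcal G$ we have shown that $\Phi(z)-f_0\ge c\,d(z)^2$ whenever $d(z)\ge r$. The integral in (ii) is therefore at most $2p\,C^pe^{-cN\delta}$. Since $p\le N\delta^2$, this proves (ii).

**Comparison with a Gaussian.** In the variable $x$, equation (14) reads, on $B_s$,

$$\beta N(\Phi-f_0)=\mp\sqrt\beta\,m\,u^\mu\cdot x+\frac{1-\beta'}2|x|^2+O(\varepsilon|x|^2).$$

Bound the integrand of (3) by the two Gaussian functions with coefficients $1-\beta'\pm C\varepsilon$. The corresponding Gaussian laws have second moments $O(N\delta^2)$, while the ball has squared radius $\beta N\delta$. It thus carries a fraction $1-O(\delta)$ of each. Evaluating the two integrals gives (iii).

Let $\gamma_s$ be the law of $(g\pm\sqrt\kappa\,u^\mu)/\sqrt{1-\beta'}$. The same expansion and (iii) give

$$\mathrm{KL}(\pi_s\|\gamma_s)\le C\varepsilon\big(\mathbb E_{\pi_s}|x|^2+p+|u^\mu|^2\big).$$

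Talagrand's Gaussian transport inequality [18] states that $W_2(\pi_s,\gamma_s)^2\le2\,\mathrm{KL}(\pi_s\|\gamma_s)/(1-\beta')$. Also

$$\mathbb E_{\pi_s}|x|^2\le2W_2(\pi_s,\gamma_s)^2+C(p+|u^\mu|^2).$$

Since $\varepsilon\to0$, these three inequalities imply (iv). ∎

## Appendix B. Details of the evaluation of the weights

### B.1 Proof of Lemma 5(i)

Here $\varepsilon p\to0$. By Lemma 4(iii) and (4), with probability tending to one,

$$\log\Pi_1=\frac\kappa2\Big(|u^1|^2-\max_\mu|u^\mu|^2\Big)+O(\log p).$$

The variable $|u^1|^2$ has mean $p-1$ and variance at most $2p$. It remains to show that

$$\max_\mu|u^\mu|^2=p+(2+o(1))\sqrt{p\log p}\quad\text{in probability}.\tag{15}$$

The array $(u^\mu_\nu)_{\mu<\nu}$ is a normalized sum of $N$ independent, identically distributed vectors, with identity covariance and norm at most $p$. The multivariate Berry–Esseen theorem [19] shows that its law and the standard Gaussian law differ by $O(p^4/\sqrt N)$ on convex sets. The events $\{\max_\mu|u^\mu|^2\le t\}$ are convex, so we may take the array to be Gaussian.

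The upper bound in (15) follows from $\mathbb P(\chi^2_p\ge p+2\sqrt{pt}+2t)\le e^{-t}$ and a union bound.

For the lower bound, put $n=\lfloor p/\log p\rfloor$. The sums $\sum_{\nu>n}(u^\mu_\nu)^2$, for $\mu\le n$, are independent $\chi^2_{p-n}$ variables. By Cramér's moderate deviation theorem, their maximum is $p-n+(2+o(1))\sqrt{p\log p}$. At the maximizing index, the remaining terms form an independent $\chi^2_{n-1}$ variable, which is $n+O(\sqrt n)$ in probability. This proves (15). ∎

### B.2 Adding one pattern

For large $p$, the error in Lemma 4(iii) exceeds the fluctuations of $|u^\mu|^2$. We use instead the effect of a single pattern.

Fix $\mu\ne\nu$. Let $\Xi'$ be $\Xi$ without column $\nu$, and let $Z'_\mu$ be the integral (3) for $\Xi'$, with the same radius $r$. We claim that

$$\log\frac{Z_\mu}{Z'_\mu}=-\frac12\log(1-\beta')+\frac\kappa2(u^\mu_\nu)^2+\mathrm{err},\qquad\mathbb E\big[|\mathrm{err}|\,\mathbf 1_{\mathcal G}\big]\to0.\tag{16}$$

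Write $z=(z',z_\nu)$ and $\tau=\sqrt{\beta N}z_\nu$. On $\mathcal G$, Lemma 4(ii) lets us compute $Z_\mu$, up to a factor $1+o(1)$, on the cylinder $|z'-me_\mu|\le r$, $|z_\nu|\le r$. Let $\langle\cdot\rangle$ denote the normalized integral over $z'$ that defines $Z'_\mu$, and put

$$e(z')=\frac1{\sqrt N}\sum_i\xi_i^\nu\big(\tanh(\beta\,\xi_i'\cdot z')-m\xi^\mu_i\big).$$

A Taylor expansion in $z_\nu$ gives

$$\frac{Z_\mu}{Z'_\mu}=(1+o(1))\Big\langle\int_{|\tau|\le r\sqrt{\beta N}}\exp\Big[-\frac{1-\beta'+O(r)}2\tau^2+\sqrt\beta\,\tau\,(mu^\mu_\nu+e)\Big]\frac{d\tau}{\sqrt{2\pi}}\Big\rangle.$$

Suppose $\|\Xi'\|^2\le2N$, which holds on $\mathcal G$. For fixed $\Xi'$ and $z'$, the variable $e(z')$ is a Rademacher sum of variance at most $Cr^2$. By Jensen's inequality, the nonnegative variable $Q=\log\langle\exp(e^2/r)\rangle$ satisfies $\mathbb E[Q\mathbf 1_{\mathcal G}]\le Cr$.

Extend the $\tau$-integral to $\mathbb R$, and use $(a+e)^2\le(1+\sqrt r)a^2+(1+1/\sqrt r)e^2$. This yields

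$$\mathrm{err}\le C\sqrt r\,\big(1+(u^\mu_\nu)^2\big)+Q+o(1).$$

In the other direction, $\langle e^2\rangle\le rQ\to0$ in probability and $u^\mu_\nu$ is tight. So the negative part of $\mathrm{err}$ tends to zero in probability. Pairing $\tau$ with $-\tau$ shows that $Z_\mu/Z'_\mu\ge c$. This negative part is therefore at most $C(1+(u^\mu_\nu)^2)$, which is uniformly integrable. This proves (16).

### B.3 Proof of Lemma 5(ii)

We use an exchangeable-pair argument in the manner of Stein's method. Let $D=\log(Z_1/Z_2)$. For $\nu\ge3$, put

$$\Delta_\nu=(u^1_\nu)^2-(u^2_\nu)^2,\qquad t_\nu=\operatorname{sign}\Delta_\nu .$$

Let $T_\nu$ replace each $\xi_i^\nu$ by $\xi_i^\nu\xi_i^1\xi_i^2$. This involution preserves the law of $\Xi$ and exchanges $u^1_\nu$ with $u^2_\nu$. In particular, the $t_\nu$ are independent and centered given $\xi^1,\xi^2$. By (16),

$$D-D\circ T_\nu=\kappa\Delta_\nu+\mathrm{err}_\nu,$$

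where $\mathrm{err}_\nu\to0$ in $L^1$ on $\mathcal G\cap T_\nu\mathcal G$. The complement of this event has probability $O(1/N)$.

Let $\ell=2\log N+1$ and $\phi(x)=\max(-\ell,\min(x,\ell))$. This function is nondecreasing, $1$-Lipschitz and bounded by $\ell$. Uniformly in $\nu$,

$$\begin{aligned}
2\,\mathbb E[t_\nu\phi(D)]&=\mathbb E\big[t_\nu\big(\phi(D)-\phi(D\circ T_\nu)\big)\big]\\
&=\mathbb E\big[t_\nu\big(\phi(D)-\phi(D-\kappa\Delta_\nu)\big)\big]+o(1)\\
&\ge\mathbb E\big[\mathbf 1_{|D|\le2\log N}\min(1,\kappa|\Delta_\nu|)\big]+o(1).
\end{aligned}$$

The sum of the left sides over $\nu$ is at most $2\ell\sqrt p=o(p)$. By exchangeability, the last expectation tends to zero. Since $\Delta_3$ converges in law to a variable with no atom at zero, we obtain $\mathbb P(|D|\le2\log N)\to0$.

Let $n$ be the number of indices with $\Pi_\mu\ge N^{-2}$. If $1$ and $2$ are both such indices, then $|D|\le2\log N$. Hence $\mathbb E\,n(n-1)=o(p^2)$, and $\mathbb P(\Pi_1\ge N^{-2})=\mathbb En/p\to0$. ∎

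## Appendix C. Details of the two information estimates

### C.1 Proof of Lemma 6

Let $P_t$ be the law of $O$ given $\theta=t$, and let $\bar P$ be its unconditional law. Then

$$I(\theta;O)=\mathbb E\,\mathrm{KL}(P_\theta\|P_0)-\mathrm{KL}(\bar P\|P_0).$$

For both channels, the first term is $\frac v2\mathbb E\theta^2+O(\mathbb E\omega(\theta))$.

*The spin channel.* Put

$$d=\mathbb E\tanh(h+\theta)-\tanh h=v\,\mathbb E\theta+O\big(\mathbb E\min(\theta^2,|\theta|)\big).$$

Then $\mathrm{KL}(\bar P\|P_0)=d^2/(2v)+O(|d|^3)$, and $|d|^3\le C\,\mathbb E\omega(\theta)$ by Jensen's inequality. Chebyshev's association inequality gives $\mathbb E|\theta|\cdot\mathbb E\min(\theta^2,|\theta|)\le\mathbb E\omega(\theta)$. Hence $d^2=v^2(\mathbb E\theta)^2+O(\mathbb E\omega(\theta))$, as required.

*The Gaussian channel.* The bound $I\le\frac v2\operatorname{Var}\theta$ is standard, so we only need an upper bound on $\mathrm{KL}(\bar P\|P_0)$. By convexity, we may split the mixture according to whether $|\theta|\le1$. The part $|\theta|>1$ contributes at most $\mathbb E\omega(\theta)$.

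Let $\varpi=\mathbb P(|\theta|\le1)$, and let $\mathbb E_1$ denote expectation conditional on this event. The remaining part has likelihood ratio $\Lambda(y)=\mathbb E_1e^{\sqrt v\theta y-v\theta^2/2}$. With $\theta'$ an independent copy of $\theta$, we have under $P_0$

$$\mathbb E(\Lambda-1)^2=\mathbb E_1e^{v\theta\theta'}-1\le v(\mathbb E_1\theta)^2+C\,\mathbb E_1|\theta|^3,\qquad\mathbb E|\Lambda-1|^3\le C\,\mathbb E_1|\theta|^3 .$$

For $x\ge0$ we have $x\log x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$. This part therefore contributes at most $\frac v2\varpi(\mathbb E_1\theta)^2+C\,\mathbb E\omega(\theta)$.

Finally, $1-\varpi$ and $\mathbb E[|\theta|\mathbf 1_{|\theta|>1}]$ are both at most $\mathbb E\omega(\theta)$. So $\varpi(\mathbb E_1\theta)^2\le(\mathbb E\theta)^2+3\,\mathbb E\omega(\theta)$. ∎

### C.2 Proof of Lemma 7

Let $\Lambda'(y)=\mathbb E\,e^{A'\cdot y-|A'|^2/2}$. The function $\log\Lambda'$ is convex, with gradient $\mathbb E[A'\mid A'+W=y]$. The Gibbs inequality, convexity and Cauchy–Schwarz give

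$$\mathrm{KL}(A+W\|W)\ge\mathbb E\log\Lambda'(A+W)\ge\mathrm{KL}(A'+W\|W)-\|A'\|_2\|A-A'\|_2 .$$

Exchanging $A$ and $A'$ proves the bound for the divergences. The bound for the mutual informations follows from $I(A;A+W)=\frac12\|A\|_2^2-\mathrm{KL}(A+W\|W)$. ∎
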